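\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\checks}{\Leftarrow}
\newcommand{\con}[1]{\mathit{#1}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\Poss}{\mathit{Poss}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\df}{\mathsf{d}}
\newcommand{\sm}{\setminus}

\begin{document}

\title[Refinement Types and Monadic Second-Order Logic]
{Refinement Types Capture Monadic Second-Order Logic on Simply Typed Terms of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Refinement types for the logical framework LF describe subsets of syntax with binders, as tree automata describe subsets of first-order syntax. Tree automata define exactly the properties expressible in monadic second-order logic (MSO). We prove the corresponding theorem for syntax with binders, under a bound on treewidth. Fix a finite simply typed signature of any order, and view a closed canonical term as a graph in which each variable is linked to its binder and its occurrences. A set of such terms of bounded treewidth is defined by a refinement sort if and only if it is defined by an MSO sentence. The number of variables simultaneously in use may be unbounded. It follows that Salvati's regular languages of simply typed $\lambda$-terms agree, at bounded treewidth, with MSO and with recognizability in the sense of Courcelle. Without the bound the equivalence fails.

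The main difficulty is that a sort checker follows the syntax instead of a tree decomposition, and cannot revise the sort it has given to a variable. We use minimum cuts to build a decomposition that the checker can reconstruct as it descends.
\end{abstract}

\maketitle

\section{Introduction}

\noindent The logical framework LF represents the binders of an object language by $\lambda$-abstraction \cite{HHP93}. Refinement types \cite{FP91,Pfe93} add a layer of \emph{sorts}, which single out subsets of the terms so represented. Lovas and Pfenning \cite{LP10} gave a canonical-forms account of this extension, LFR, and it has since been carried over to Beluga \cite{GP23}. They propose to represent properties of syntax by sorts, and they observe that LFR contains the regular tree grammars and reaches well beyond them. This leaves a basic question about the method: which properties are sorts?

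For first-order syntax the answer is classical. Sorts are tree automata, and tree automata define exactly the properties expressible in monadic second-order logic \cite{TW68,Don70}. One can therefore establish that a sort exists just by writing the property down. Binders change the situation. Consider a language of programs that allocate and use handles.
\begin{quote}
$h : \mathsf{type}$. \quad $p : \mathsf{type}$. \\
$\con{new} : (h \to p) \to p$. \quad $\con{use} : h \to p \to p$. \quad
$\con{sep} : p \to p$. \quad $\con{stop} : p$.
\end{quote}
A specification of such programs must be able to say that two uses refer to the same handle. It is a property of a graph, in which each occurrence of a variable is linked to its binder. A sort checker cannot follow these links. It gives each variable one of finitely many sorts when it passes the binder, and afterwards it cannot tell apart two variables of the same sort.

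The general setting in which automata and MSO are known to agree on graphs is that of bounded treewidth. This is Courcelle's conjecture \cite{Cou90}, proved by Boja\'nczyk and Pilipczuk \cite{BP16}. We show that refinement types have exactly the same power in that setting.
\begin{quote}
Over a finite simply typed signature, a set of closed canonical terms of bounded treewidth is defined by an LFR sort if and only if it is defined by an MSO sentence. (\textbf{Theorem~\ref{thm:main}} below.)
\end{quote}
In particular, for each MSO sentence and each $k$, the terms of treewidth at most $k$ that satisfy the sentence form a sort. The sort checker receives only the term, with no decomposition or other annotation. It even verifies the bound on treewidth.

The theorem is also a result about the simply typed $\lambda$-calculus. Salvati \cite{Sal09} introduced the languages of $\lambda$-terms recognized by finite models and characterized them by intersection types. These \emph{regular} languages are the sort-definable ones. Moreau and Nguy\~{\^e}n \cite{MN24} showed that the class has a syntactic characterization and is the same for all nondegenerate finitary extensional semantics. Closely related automata were studied by Stirling \cite{Sti09} and by Ong and Tzevelekos \cite{OT09}. These languages behave very differently from tree languages: emptiness is undecidable, by Loader's theorem \cite{Loa01}. When terms can be written with a fixed stock of variable names, a situation classified by Joly \cite{Jol01}, one can fall back on trees. We know of no earlier characterization by MSO beyond that situation. MSO with binding links was considered by Clairambault and Murawski \cite{CM13}, who showed that model checking it on B\"ohm trees is undecidable.

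The hard direction goes from logic to sorts. The results of \cite{Cou90,BP16} provide an automaton that runs on a tree decomposition, and a way to define a decomposition in MSO. Neither can be used directly by a sort checker, which must make all its choices about one variable before it meets the next. We construct a different decomposition, adapted to the order of binding. Its parts are bounded by minimum cuts of the kind known as important separators \cite{Mar06,CLL09}, and we show that finitely many sorts on the variables suffice to locate those cuts from the current position in the term.

We first describe the system and the logic (Section~\ref{sec:system}), and then develop a small language of definitions that sorts can evaluate (Section~\ref{sec:meta}). After a detour through minimum cuts (Section~\ref{sec:tight}), we interpret MSO properties as sorts (Section~\ref{sec:interp}). We then prove the converse, draw some consequences, and show that the treewidth bound cannot be dropped (Section~\ref{sec:converse}). Section~\ref{sec:conclusion} concludes.

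\section{System and Examples}\label{sec:system}

\noindent Throughout, $\Sigma$ is a finite simply typed signature. It declares base types and constants, whose types may have any order. Variables take their types from the finite set of subexpressions of the types in $\Sigma$. By a \emph{term} we mean a canonical ($\beta$-normal, $\eta$-long) term of base type. Every term has the form
\begin{equation}\label{eq:term}
R \;=\; h\;(\lambda\vec x_1.\,R_1)\cdots(\lambda\vec x_n.\,R_n),
\end{equation}
where the head $h$ is a constant or a variable and the lists $\vec x_i$ may be empty. A \emph{language} is a set of closed terms of one base type $o$.

\subsection{Sorts}

We recall the part of LFR \cite{LP10} that refines simple types. Sorts are given by
\[
S,U \;::=\; s \mid S \to U \mid S \wedge U \mid \top .
\]
A \emph{refinement} of $\Sigma$ declares finitely many base sorts $s \sqsubset a$, inclusions $s \le s'$ between sorts refining the same base type, and a sort for each constant that refines its type. We write $\le$ also for the generated preorder.

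The \emph{clauses} of a sort are defined as follows. A base sort is its own only clause, $\top$ has none, the clauses of $S \wedge U$ are those of $S$ and of $U$, and the clauses of $S \to U$ are the $S \to U'$ with $U'$ a clause of $U$. On canonical forms, the bidirectional rules of LFR amount to two equivalences.
\begin{enumerate}[(S1)]
\item $h\,N_1 \cdots N_n \checks s$ iff the sort of $h$ has a clause $S_1 \to \cdots \to S_n \to s'$ with $s' \le s$ and $N_i \checks S_i$ for all $i$.
\item $\lambda x_1 \ldots x_m.\,R \checks S$ iff, for every clause $U_1 \to \cdots \to U_m \to s$ of $S$, we have $R \checks s$ under the further assumptions $x_j :: U_j$.
\end{enumerate}
A language is \emph{sort-definable} if it equals $\{t \mid t \checks S\}$ for a sort $S \sqsubset o$ in some refinement of $\Sigma$.

\subsection{Nets and Logic}

The \emph{nodes} of the term \eqref{eq:term} are its root and the nodes of the $R_i$. The \emph{label} of the root is $h$ if $h$ is a constant, and the type of $h$ if $h$ is a variable. A label determines a finite list of \emph{ports}: an up port, a down port for each argument, a bind port for each variable in each $\vec x_i$, and a head port if $h$ is a variable.

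A \emph{net} consists of finitely many labeled nodes, finitely many \emph{wires}, and an attachment of each port to a wire. The net of a closed term has the following wires. An \emph{edge} joins each down port to the up port of the corresponding child. Each variable is a wire, joining its bind port to the head ports of all its occurrences. One more wire is attached to the up port of the root.

A net is a relational structure whose elements are its nodes and wires, with a predicate for each label and a binary relation for each port. A language is \emph{MSO-definable} if some MSO sentence holds in the nets of exactly its members. Being the net of a closed term of type $o$ is itself expressible in MSO. The \emph{treewidth} of a closed term is that of the bipartite graph joining each node to its wires.

An \emph{$m$-net} is a net with $m$ distinct \emph{boundary} wires, numbered $1,\ldots,m$. For $m$-nets $H$ and $G$, the net $H \oplus G$ is their disjoint union with equally numbered wires identified. Given a language $L$, write $H \equiv_L H'$ if, for every $m$-net $G$, either both or neither of $H \oplus G$ and $H' \oplus G$ is isomorphic to the net of a member of $L$. We call $L$ \emph{recognizable} if $\equiv_L$ has finitely many classes for each $m$. We use three known results.

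\begin{fact}\label{fact:known}\hfill
\begin{enumerate}[\em(1)]
\item Every MSO-definable language is recognizable \cite{Cou90}.
\item Every recognizable language of bounded treewidth is MSO-definable \cite{BP16}.
\item For each $k$, having treewidth at most $k$ is expressible in MSO \cite{CE12}.
\end{enumerate}
\end{fact}

\noindent Item (2) is stated in \cite{BP16} for graphs and for MSO with modular counting. It is derived there from an MSO transduction that produces a tree decomposition of bounded width from any graph of treewidth at most $k$. The derivation applies to nets: decompose the bipartite graph, replace each node in a bag by its wires, and evaluate $\equiv_L$ along the decomposition. Counting can be eliminated because a term carries an MSO-definable linear order \cite{Cou96}. We use item (2) only to pass from sorts to logic.

\subsection{Example: Queues}

Over the signature of the introduction, consider the programs
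\[
\con{new}\;\lambda x_1.\;\cdots\;\con{new}\;\lambda x_n.\;
\con{use}\;x_1\;(\cdots(\con{use}\;x_n\;\con{stop})).
\]
They form an MSO-definable language. The essential clause says that one handle is used before another iff it is bound before it. The graph of each program is, apart from pendant paths, a subdivided ladder with one extra edge, so it has treewidth at most $3$. Yet all $n$ variables are free in one subterm. A good decomposition cuts across the ladder, while the sort checker walks the whole of one rail before it reaches the other.

This particular language is easy to define by hand. In general, however, the syntax may leave a part of the decomposition and return to it, and such excursions may be nested to any depth.

\subsection{A Second Example: Tables}\label{sec:tables}

Call the sequence of handles used before the first $\con{sep}$, or between two successive ones, a \emph{row}. Let $L_{\mathrm{tab}}$ consist of the programs in which no row repeats a handle and no later row equals the first. Two rows without repetitions are equal iff they contain the same handles in the same relative order, so $L_{\mathrm{tab}}$ is MSO-definable. We will see that it is not sort-definable, although for each $k$ its members of treewidth at most $k$ are.

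\section{Metatheory}\label{sec:meta}

\subsection{Automata}

It is convenient to replace sorts by a deterministic device. An \emph{automaton} $\A$ has a finite nonempty set $\Gamma$ of \emph{colors}, a finite set $Q$ of \emph{states}, and a transition function $\delta$. Given a term \eqref{eq:term} and a coloring $\rho$ of the variables in scope, it computes
\[
\A(R,\rho) = \delta(\hat h, F_1, \ldots, F_n),
\qquad
F_i(\vec c\,) = \A(R_i, \rho[\vec x_i \mapsto \vec c\,]).
\]
Here $\hat h$ is $h$ for a constant, and $(B,\rho(h))$ for a variable of type $B$. A function $g(R,\rho)$ with finite range, on terms colored from a finite set $\Gamma_0$, is \emph{regular} if it is a function of $\A(R,\iota\circ\rho)$ for some automaton $\A$ and some $\iota : \Gamma_0 \to \Gamma$.

The next proposition is essentially due to Salvati \cite{Sal09}.

\begin{prop}[Sorts as Automata]\label{prop:automata}
The following are equivalent for a language $L$.
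\begin{enumerate}[\em(1)]
\item $L$ is sort-definable.
\item Membership in $L$ is determined by the state of some automaton.
\item Membership in $L$ is determined by the value of a term under some interpretation of $\Sigma$ in the full type hierarchy over a finite set.
\end{enumerate}
\end{prop}

\begin{proof}
For (1)$\Rightarrow$(2), take as colors $\top$ and the subexpressions of the declared sorts. Read a color that does not refine the type of its variable as $\top$. The state of a term is the set of base sorts against which it checks. Rules (S1) and (S2) define $\delta$. For (3)$\Rightarrow$(2), let a color specify a value at each variable type, and let the state be the value of the term.

For (2)$\Rightarrow$(1), declare a copy of $Q$ as base sorts of each base type. Suppose the $i$th argument of $\hat h$ binds variables of types $B_{i1},\ldots,B_{im}$. By recursion on the type of $\hat h$, put
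\begin{align*}
S(\hat h) &= \textstyle\bigwedge_{F_1,\ldots,F_n}
  \bigl(U_1(F_1) \to \cdots \to U_n(F_n) \to \delta(\hat h,F_1,\ldots,F_n)\bigr),\\
U_i(F) &= \textstyle\bigwedge_{\vec c}\,
  \bigl(S(B_{i1},c_1) \to \cdots \to S(B_{im},c_m) \to F(\vec c\,)\bigr).
\end{align*}
Give each constant or variable $h$ the sort $S(\hat h)$. By induction on $R$, we have $R \checks q$ iff $q = \A(R,\rho)$. Finally declare one more base sort above the accepting states.

For (2)$\Rightarrow$(3), use the same recursion in the hierarchy over $Q$. The element $e(\hat h)$ sends $f_1,\ldots,f_n$ to $\delta(\hat h,F_1,\ldots,F_n)$, where $F_i(\vec c\,) = f_i\;e(B_{i1},c_1)\cdots e(B_{im},c_m)$.
\end{proof}

\begin{lem}[Closure]\label{lem:closure}
A finite tuple of regular functions is regular. If $g$ is regular, $f$ has finite range, and $f(R,\rho)$ is a fixed function of $g(R,\rho)$ and the tables $\vec c \mapsto f(R_i,\rho[\vec x_i \mapsto \vec c\,])$, then $f$ is regular.
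\end{lem}

\begin{proof}
For tuples, take the product of the color sets and of the state sets. For $f$, add a component to the states of the automaton for $g$. Compute it from the same component of the children, read at the colors $\iota(\vec c\,)$.
\end{proof}

\subsection{Least Solutions}

We need sorts to compute sets of nodes and then reason about them. A \emph{position} of $R$ is a node of $R$ or a variable bound in $R$. A \emph{marking} is a tuple $\vec Y$ of sets of positions, so it gives each position a vector of bits. The \emph{view} of $(R,\rho,\vec Y)$ is the syntax tree of $R$ in which each node displays:
\begin{itemize}
\item its label, its own bits, and the bits of the variables it binds;
\item the bits of its head, if that is a variable bound in $R$;
\item the color of its head, if that is a free variable of $R$.
\end{itemize}
The view is a ranked tree over a finite alphabet, and it has no binding links. A \emph{tree condition} is an MSO property of views, or equivalently a regular tree language.

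A \emph{definition} is a finite sequence of tree conditions $\varphi_1(\vec Y_1)$, $\varphi_2(\vec Y_1,\vec Y_2)$, and so on. It determines a marking of $(R,\rho)$ step by step. Given the earlier tuples, $\vec Y_i$ is the componentwise least solution of $\varphi_i$ if there is one, and consists of empty sets otherwise. The definition \emph{defines} the last set of this marking.

\begin{lem}[Evaluation of Definitions]\label{lem:eval}
For each definition and each tree condition $\psi$, the truth value of $\psi$ on the marking determined by the definition is a regular function of $(R,\rho)$.
\end{lem}

\begin{proof}
Let automata run on marked terms, reading at each node its bits and those of the variables it binds. Tree conditions are then regular, since the bits of a variable can be passed to its occurrences as its color. We eliminate the steps of the definition from last to first. It suffices to show that a regular function $g$ of a term marked by $\vec Y$ remains regular when $\vec Y$ is replaced by the tuple determined by a tree condition $\varphi$. Earlier marks are carried along unchanged.

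Take a deterministic bottom-up tree automaton for $\varphi$. For a subterm $R$, let $\eta$ give each variable in scope the datum, a color or a bit vector, that its occurrences display. Let $\Poss(R,\eta)$ be the set of states reached under all markings of the positions of $R$. A \emph{local choice} $m$ marks the root and the variables it binds, and so extends $\eta$ to data $\eta_{i,m}$ for each $R_i$. The set $\Poss(R,\eta)$ is computed from the sets $\Poss(R_i,\eta_{i,m})$, so it is regular.

For a set $\Acc$ of states we define a marking $M(R,\eta,\Acc)$. Call $m$ \emph{feasible} if some states $q_i \in \Poss(R_i,\eta_{i,m})$ lead, together with $m$, into $\Acc$. At the root use the intersection $m^*$ of the feasible choices, or the empty choice if there are none. Let $\Acc_i$ consist of the states $q_i$ that lead into $\Acc$ together with $m^*$ and some $q_j \in \Poss(R_j,\eta_{j,m^*})$, $j \ne i$. Mark $R_i$ by $M(R_i,\eta_{i,m^*},\Acc_i)$.

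Suppose there is a least marking leading into $\Acc$. Its local choice is $m^*$. Its restriction to $R_i$ is the least marking leading into $\Acc_i$, because each such marking extends to one of $R$ leading into $\Acc$. By induction the least marking is $M(R,\eta,\Acc)$.

Let $\mathcal B$ be an automaton on marked terms. Build a new automaton whose colors pair a datum with a color of $\mathcal B$. Its state consists of $\Poss(R,\eta)$ and, for each $\Acc$, the state of $\mathcal B$ on $R$ marked by $M(R,\eta,\Acc)$. The transition computes $m^*$ and the $\Acc_i$. It then obtains the tables that $\mathcal B$ needs by consulting child $i$ at the data $\eta_{i,m^*}$ and the entry $\Acc_i$. Thus every regular function of a marked term stays regular when the marking is taken to be $M$.

Finally, ``$\vec Y$ is the least solution of $\varphi$'' is regular on marked terms. It says that $\varphi(\vec Y)$ holds and that no $\vec Y'$ satisfies $\varphi(\vec Y') \wedge \vec Y \not\subseteq \vec Y'$, and the latter is decided by another instance of $\Poss$. Apply the preceding paragraph to the function that returns $g(\vec Y)$ if $\vec Y$ is the least solution and $g(\vec\emptyset)$ otherwise.
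\end{proof}

\noindent From now on a number $k$ is fixed, and \emph{bounded} means bounded in terms of $\Sigma$ and $k$. When we say that a set arising in a construction is \emph{definable}, we mean that there is one finite list of definitions, depending only on $\Sigma$ and $k$, such that in every instance of the construction some member of the list defines the set. \emph{Definable from} given sets means the same, with those sets supplied as initial marks. The choice of a member can convey a bounded amount of arbitrary information, which we call \emph{advice}. Any bounded number of definitions can be composed.

Many sets are definable as unique solutions of tree conditions. Examples are Boolean combinations of definable sets, the occurrences of free variables of a given color, the ancestors of a definable node, the $i$th element of a definable set in left-to-right order for bounded $i$, and the occurrences of a definable bound variable.

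Definitions can also be \emph{relativized}. Suppose that a node $v$ is definable, and that definable sets specify colors for the variables bound above $v$. Then a definition can be evaluated in the subterm at $v$ with those colors, by restricting its quantifiers and unknowns to that subterm.

\section{Tight Sets}\label{sec:tight}

\noindent This section collects what we need about minimum cuts. Tight sets are a form of Marx's important separators \cite{Mar06}, and the branching argument in Lemma~\ref{lem:locate} is that of Chen, Liu, and Lu \cite{CLL09}.

Fix a closed term $t$. Add an extra node $*$ as the parent of the root, so that the root's up wire becomes an edge. Let $T$ be the resulting set of nodes, $T_v$ the set of descendants of $v$ including $v$, and $t_v$ the subterm at $v$. Thus $T_* = T$. We treat each wire as the set of nodes attached to it, while keeping different wires distinct. The \emph{wires of $T_v$} are those contained in $T_v$. In particular, free variables of $t_v$ are not wires of $T_v$.

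For $X \subseteq T_v$, let $\partial_v X$ be the set of wires of $T_v$ that meet both $X$ and $T_v \sm X$. We write $\partial$ for $\partial_*$. Checking one wire at a time gives submodularity:
\[
|\partial_v(X \cap Y)| + |\partial_v(X \cup Y)| \le |\partial_v X| + |\partial_v Y| .
\]

A set of nodes is \emph{connected} if any two of its nodes are linked by a chain of wires contained in the set. This defines the \emph{components} of a set. Using only edges defines its \emph{tree components}. We use the following observations freely.
\begin{itemize}
\item A nonempty connected set has a \emph{top} node, an ancestor of all its nodes, since each wire has one.
\item A set $X \subseteq T_v$ has at most $|\partial_v X|+1$ tree components.
\item If $K$ is a component of $X$, no wire of $\partial K$ is contained in $X$.
\end{itemize}

The bound variables of $t_v$ that meet a set $X$ are definable from $X$. They form the least set containing the bound heads of the nodes of $X$ and the variables those nodes bind. Applying this also to the complement defines the variables in $\partial_v X$. Hence, if $|\partial_v X|$ is bounded, each wire of $\partial_v X$ and each union of tree components of $X$ is definable from $X$.

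\begin{defi}
A set $X \subseteq T_v$ is \emph{$C$-tight in $T_v$} if $C \subseteq X$ and $|\partial_v Y| > |\partial_v X|$ whenever $C \subseteq Y \subsetneq X$. If $T_v$ is not mentioned, we mean $T$.
\end{defi}

\begin{lem}[Tight Sets]\label{lem:tight}
The following hold in each $T_v$.
\begin{enumerate}[\em(1)]
\item If $C \subseteq U$, then among the sets $Y$ with $C \subseteq Y \subseteq U$ that minimize $|\partial_v Y|$ there is a least one, $\hull(C,U)$. It is $C$-tight.
\item If $X$ is $C$-tight, $C \subseteq C'$, and $X'$ is $(X \cup C')$-tight, then $X'$ is $C'$-tight. In particular $X \cup C'$ is $C'$-tight.
\item If $X$ is $(C_0 \cup \cdots \cup C_n)$-tight and $|\partial_v X| \le m$, then $X$ is tight for the union of $C_0$ and at most $2m+1$ of the other $C_i$.
\end{enumerate}
\end{lem}

\begin{proof}
We omit the subscript $v$.

(1) By submodularity the minimizers are closed under intersection and union.

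(2) Let $C' \subseteq Y \subsetneq X'$. Since $X \cap Y \supseteq C$, we have $|\partial(X \cap Y)| \ge |\partial X|$, strictly unless $X \subseteq Y$. Hence $|\partial Y| \ge |\partial(X \cup Y)| \ge |\partial X'|$. The first inequality is strict if $X \not\subseteq Y$, and the second is strict otherwise.

(3) Start with $C = C_0$ and consider the minimizers between $C$ and $X$. If their value is below $|\partial X|$, the greatest minimizer is a proper subset of $X$, and by tightness it fails to contain some $C_i$. Adding this $C_i$ to $C$ raises the minimum. After at most $m$ additions the minimum is $|\partial X|$.

Let $Y_1,\ldots,Y_p$ now be the maximal minimizers other than $X$. Any two have union $X$, so the sets $X \sm Y_i$ are disjoint. If $\partial Y_i = \partial X$, then $Y_i$ and $X$ cut the same edges of the tree, so they are complementary and $Y_i = \emptyset$. Otherwise some wire of $\partial X$ is not in $\partial Y_i$, and its nonempty intersection with $X$ lies in $X \sm Y_i$. A wire can do this for only one $i$. So $p \le m+1$. For each $Y_i$, add to $C$ a set $C_j$ that it does not contain. Then $X$ is the only minimizer.
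\end{proof}

\begin{lem}[Restriction]\label{lem:restrict}
Let $v \in T_u$, and let $X$ be $C$-tight in $T_u$. Let $E$ be the union of the wires that are contained in $X$ but not in $T_v$. Then $X \cap T_v$ is $((C \cup E) \cap T_v)$-tight in $T_v$.
\end{lem}

\begin{proof}
Let $(C \cup E) \cap T_v \subseteq Y \subsetneq X \cap T_v$, and put $Y^+ = Y \cup (X \sm T_v)$. Then $|\partial_u Y^+| > |\partial_u X|$. Consider a wire of $T_u$ that is not a wire of $T_v$. If it is contained in $X$ then it is contained in $Y^+$, and if it misses $X$ then it misses $Y^+$. So the increase comes from wires of $T_v$.
\end{proof}

\noindent The next lemma is the reason for using tight sets. From a node outside a tight set, one can find the part of its boundary that faces the node.

\begin{lem}[Location]\label{lem:locate}
Let $X$ be $C$-tight in $T_v$, with $|\partial_v X|$ bounded, and let $K \subseteq T_v \sm X$. There is a set $\Omega$, definable in $t_v$ from $C$ and $K$, such that
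\[
K \subseteq \Omega \subseteq T_v \sm X
\qquad\text{and}\qquad
\partial_v \Omega \subseteq \partial_v X .
\]
In particular $\Omega$ contains every component of $T_v \sm X$ that meets $K$.
\end{lem}

\begin{proof}
Omit the subscript $v$ and let $m = |\partial X|$. We enlarge $K$, keeping it disjoint from $X$, and we build a set $\Delta \subseteq \partial X$, initially empty. Put $f(Y) = |\partial Y \sm \Delta|$, which is submodular. Let $\lambda$ be the minimum of $f$ over the sets between $C$ and $T_v \sm K$, and let $Y$ be the least minimizer.

We have $f(X \cup Y) \ge f(Y)$, and so $f(X \cap Y) \le f(X)$. Since $\Delta \subseteq \partial X$, this gives $|\partial(X \cap Y)| \le |\partial X|$. By tightness $X \subseteq Y$.

If $\partial Y \subseteq \Delta$, stop and put $\Omega = T_v \sm Y$. Otherwise let $e$ be the first wire of $\partial Y \sm \Delta$. It is not contained in $X$. If $e \in \partial X$, add it to $\Delta$, which lowers $\lambda$ by at most one. If not, then $e$ misses $X$, and we add its nodes to $K$. This raises $\lambda$, because every minimizer contains $Y$ and so meets $e$. In both cases $\lambda + 2|\Delta|$ increases. Since $\lambda + |\Delta| \le m$, there are at most $2m$ such rounds.

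Give as advice the value of $\lambda$ and the case taken in each round. It remains to define $Y$. Use two more unknowns $I \subseteq M$, both sets of bound variables outside $\Delta$, and require:
\begin{itemize}
\item $C \subseteq Y \subseteq T_v \sm K$;
\item every bound variable outside $\Delta$ that is attached to a node of $Y$ is in $M$;
\item no variable in $I$ is attached to a node outside $Y$;
\item $|M \sm I|$ plus the number of edges in $\partial Y \sm \Delta$ is at most $\lambda$.
\end{itemize}
This is a tree condition. Every variable in $\partial Y \sm \Delta$ lies in $M \sm I$. As $\lambda$ is the minimum, in any solution $Y$ is a minimizer, and $M$ and $I$ consist exactly of the variables outside $\Delta$ that meet $Y$ and that lie inside $Y$, respectively. These sets are monotone in $Y$, so the least minimizer gives the least solution.
\end{proof}

\section{Interpretation}\label{sec:interp}

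\subsection{Overview}

To interpret a recognizable language $L$ as a sort, we let an automaton compute the $\equiv_L$-classes of definable parts of the current subterm. It combines the classes of parts of the children whenever they fit together. This is always sound. The work lies in showing that enough parts are definable.

\begin{thm}[Definable Decomposition]\label{thm:decomp}
For each $\Sigma$ and $k$ there are a number $b$, a finite set of colors, and a finite set $\DD$ of definitions with the following property. Every closed term $t$ of treewidth at most $k$ has a family of \emph{stages} $(v,\rho,D)$, where $v$ is a node of $t$, $\rho$ colors the variables in scope at $v$, and $D \subseteq T_v$, such that:
\begin{enumerate}[\em(1)]
\item the root, with the empty coloring and the set of all nodes of $t$, is a stage;
\item in each stage, a member of $\DD$ defines $D$ in $(t_v,\rho)$, we have $|\partial D| \le b$, and the free variables of $t_v$ that meet $D$ have distinct colors;
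\item in each stage, $D \sm \{v\}$ is the disjoint union of at most $2b+2$ sets $D_s$ belonging to stages $(v_s,\rho_s,D_s)$, where $v_s$ is a child of $v$ and $\rho_s$ extends $\rho$.
\end{enumerate}
\end{thm}

\noindent The proof has three steps. We first cut the term into connected parts, each lying between two tight sets. We then give the variables \emph{names} that make each part definable at its own top node. That node may be far below the point where the part was split off. So we finally give the variables \emph{tags} and some further bits that keep the part definable along the way. The recurring problem is that colors must be reused while variables with the old colors still occur.

Fix $t$ of treewidth at most $k$. Let $a$ be the largest number of ports of a node label, and put
\[
\kappa = a(k+1), \qquad b = 27\kappa .
\]
Treewidth enters the proof only through the following lemma.

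\begin{lem}[Balance]\label{lem:balance}
For each set $B$ of wires there is $A \subseteq T$ with $|\partial A| \le \kappa$ such that each of $A$ and $T \sm A$ contains at most $\frac23|B| + \kappa$ wires of $B$.
\end{lem}

\begin{proof}
By the separator property of treewidth \cite{RS86}, deleting at most $k+1$ vertices splits the bipartite graph of $t$ into two nonadjacent sides, each with at most $\frac23|B|$ members of $B$. Let $A$ be the set of nodes on one side, and put $*$ in $A$ iff the root is in $A$. At most $\kappa$ wires are deleted or attached to a deleted node. Every other wire lies on the same side as all its nodes.
\end{proof}

\subsection{Frames}

We split parts along balanced cuts, as in the treewidth approximation of Robertson and Seymour \cite{RS95}. We need to do so using only cuts that Lemma~\ref{lem:locate} can find.

\begin{defi}
Let $Z \subseteq Z' \subseteq T$. An \emph{anchor} for $(Z,Z')$ is a wire that meets $Z$ and misses $Z' \sm Z$. The pair is a \emph{band} if
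\begin{enumerate}[(B1)]
\item $Z'$ is $Z$-tight;
\item at most $2\kappa$ wires meet both $Z' \sm Z$ and $T \sm Z'$;
\item every component of $T \sm Z'$ meets an anchor.
\end{enumerate}
A \emph{frame} $(D,Z,Z')$ consists of a band and a component $D$ of $Z' \sm Z$, with top node $u$, such that $T \sm Z$ is a connected subset of $T_u$ and $|\partial Z| \le |\partial D| \le b$.
\end{defi}

\noindent The \emph{initial frame} is $(T \sm \{*\}, \{*\}, T)$.

\begin{lem}[Enlargement]\label{lem:enlarge}
If $(Z,Z')$ is a band and $Z \subseteq Y$, then $(Y, Y \cup Z')$ is a band.
\end{lem}

\begin{proof}
(B1) is Lemma~\ref{lem:tight}(2). In (B2) both sets shrink. For (B3), a component $K'$ of $T \sm (Y \cup Z')$ lies in a component $K$ of $T \sm Z'$. If $K' = K$, the old anchor serves. Otherwise some wire contained in $K$ belongs to $\partial K'$. It meets $Y$ and misses $Z'$, so it is an anchor.
\end{proof}

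\begin{lem}[Splitting]\label{lem:split}
For every frame $(D,Z,Z')$ there is a set $Z''$ such that $(Z,Z'')$ and $(Z'',Z')$ are bands, and both $|\partial(D \cap Z'')|$ and $|\partial(D \sm Z'')|$ are at most $b - \kappa$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:balance} to $B = \partial D$. Replacing $A$ by its complement if necessary, assume that $A$ contains at most $\kappa$ of the wires counted in (B2). Put
\[
U = Z \cup (A \cap Z'), \qquad H = \hull(Z,U).
\]
Let $W$ be the set of wires meeting both $U \sm Z$ and $T \sm U$. Each is in $\partial A$, or else is contained in $A$ and counted in (B2). So $|W| \le 2\kappa$.

Let $J$ be the set of wires meeting both $Z$ and $T \sm U$. Then $\partial U = W \cup J$ and $J \subseteq \partial H$. Since $|\partial H| \le |\partial U|$, we get
\[
|\partial H \sm J| \le |W \sm J| \le 2\kappa .
\]
Let $W'$ be the set of wires meeting both $H \sm Z$ and $T \sm H$. Then $W' \subseteq (\partial H \sm J) \cup (W \cap J)$, so $|W'| \le |W| \le 2\kappa$.

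Call a component of $T \sm H$ a \emph{pocket} if it meets no anchor for $(Z,H)$. Let $Z''$ be the union of $H$ and all pockets. Every anchor for $(Z,Z')$ is one for $(Z,H)$. So by (B3) a pocket contains no component of $T \sm Z'$, and hence $Z'' \subseteq Z'$. A wire that meets a pocket without being contained in it must meet $H$, and it is not an anchor. Therefore
\begin{equation}\label{eq:pocket}
\text{every wire that leaves a pocket meets } H \sm Z .
\end{equation}

We check that $(Z,Z'')$ is a band. Let $H \subseteq Y \subsetneq Z''$. By \eqref{eq:pocket} every wire of $\partial Z''$ meets $H$, so $\partial Z'' \subseteq \partial Y$. Some edge leaves $Z'' \sm Y$. Its other end lies in $Y$, since otherwise it would be a wire of $\partial Z''$ missing $H$. This edge is in $\partial Y \sm \partial Z''$. So $Z''$ is $H$-tight, and it is $Z$-tight by Lemma~\ref{lem:tight}(2). By \eqref{eq:pocket} again, every wire meeting both $Z'' \sm Z$ and $T \sm Z''$ lies in $W'$, which gives (B2). Anchors for $(Z,H)$ miss all pockets, which gives (B3). The pair $(Z'',Z')$ is a band by Lemma~\ref{lem:enlarge}.

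It remains to count. A boundary wire of $D \cap Z''$ or of $D \sm Z''$ that is not in $\partial D$ meets both sets, so it lies in $W'$. Now let $e \in \partial D$. Since $D$ is a component, $e$ is not contained in $Z' \sm Z$.

If $e$ meets $D \cap Z''$, then it meets $H \sm Z$, either directly or by \eqref{eq:pocket}. So it meets $A$, and it is in $\partial A$ or contained in $A$. Hence
\[
|\partial(D \cap Z'')| \le 2\kappa + \kappa + (\tfrac23 b + \kappa) = 22\kappa .
\]
Suppose $e$ meets $D \sm Z''$. Then it is in $\partial A$, or contained in $T \sm A$, or contained in $A$. In the last case it meets $U \sm Z$. If it also meets $T \sm U$, it lies in $W$. If not, it is contained in $U \subseteq Z'$, so it meets $Z$ and lies in $\partial H \sm J$. Hence
\[
|\partial(D \sm Z'')| \le 2\kappa + \kappa + (\tfrac23 b + \kappa) + 2\kappa + 2\kappa = 26\kappa . \qedhere
\]
\end{proof}

\noindent Fix one such $Z''$ for each frame, and let $u$ be the top of $D$. Let $(Y,Y')$ be either $(Z,Z'')$ or $(Z'',Z')$. For each component $D_s$ of $(D \cap Y') \sm (Y \cup \{u\})$, with top $u_s$, put
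\[
Z_s = \hull\bigl(Y \cup (T \sm T_{u_s}),\; T \sm D_s\bigr), \qquad Z'_s = Z_s \cup Y' .
\]
We call the triples $(D_s,Z_s,Z'_s)$ the \emph{successors} of the frame.

\begin{lem}[Successors]\label{lem:succ}
A frame has at most $2b+2$ successors, and their sets $D_s$ partition $D \sm \{u\}$. Each successor is a frame, and $Z_s$ is $(Z \cup (T \sm T_{u_s}))$-tight.
\end{lem}

\begin{proof}
Removing $u$ adds at most $a \le \kappa$ boundary wires. So each of the two sets $(D \cap Y') \sm (Y \cup \{u\})$ has at most $b$ boundary wires. It therefore has at most $b+1$ components, each with at most $b$ boundary wires.

The pair $(Z_s,Z'_s)$ is a band by Lemma~\ref{lem:enlarge}. Since $D$ is a component of $Z' \sm Z$, the set $D_s$ is a component of $Y' \sm (Y \cup \{u\})$. It is therefore a component of the smaller set $Y' \sm Z_s$, which still contains it.

By the definition of the hull, $|\partial Z_s| \le |\partial D_s|$. If $T \sm Z_s$ had a component disjoint from $D_s$, adding it to $Z_s$ would remove an edge from $\partial Z_s$ and add no wire. This contradicts minimality, so $T \sm Z_s$ is connected. The last claim follows from Lemma~\ref{lem:tight}(2), because $Y$ is $Z$-tight.
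\end{proof}

\subsection{Names}

The first component of a color is a \emph{name} in $\{0,\ldots,4b+1\}$. Let $(D,Z,Z')$ be a frame with top $u$. An assignment of names to the variables in scope at $u$ \emph{suits} the frame if there is a set $V$ of at most $3b+1$ free variables of $t_u$ such that:
\begin{enumerate}[(N1)]
\item the members of $V$ have distinct nonzero names, and every free variable of $t_u$ not contained in $Z$ belongs to $V$;
\item $Z \cap T_u$ is tight in $T_u$ for the set of occurrences of those free variables that are contained in $Z$ and either belong to $V$ or have name $0$.
\end{enumerate}
Variables outside $V$ may share a name with a member of $V$. Condition (N2) says that such variables are not needed to locate $Z$. The empty assignment suits the initial frame.

For a successor with top $u_s$, call a variable \emph{new} if it is in scope at $u_s$ but not at $u$. The binder of a new variable lies in $Z_s$, so at most $b$ new variables fail to be contained in $Z_s$. Give these distinct nonzero names not used on $V$. Give all other new variables the name $0$.

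\begin{lem}[Preservation of Names]\label{lem:names}
The extended assignment suits the successor.
\end{lem}

\begin{proof}
Let $C$ be the set of occurrences in $T_{u_s}$ of those free variables of $t_{u_s}$ that are contained in $Z_s$ and either belong to $V$ or have name $0$. Note that the edge above $u_s$ is not contained in $Z_s$.

Apply Lemma~\ref{lem:restrict} to (N2). New variables contained in $Z$ have name $0$, so $Z \cap T_{u_s}$ is tight in $T_{u_s}$ for a subset of $C$.

Next apply Lemma~\ref{lem:restrict} to the tightness claim in Lemma~\ref{lem:succ}. It shows that $Z_s \cap T_{u_s}$ is tight in $T_{u_s}$ for the union of $Z \cap T_{u_s}$ and the occurrences of all free variables contained in $Z_s$. Each such variable is contained in $Z$, or belongs to $V$, or is new with name $0$. So that union is $(Z \cap T_{u_s}) \cup C$.

By Lemma~\ref{lem:tight}(2), $Z_s \cap T_{u_s}$ is $C$-tight. By Lemma~\ref{lem:tight}(3), it stays tight if we keep only the variables of name $0$ and at most $2b+1$ members of $V$. Let $V_s$ consist of these members and the at most $b$ free variables of $t_{u_s}$ not contained in $Z_s$. Each of the latter belongs to $V$ or has just received a fresh name. So $V_s$ satisfies (N1) and (N2).
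\end{proof}

\begin{lem}[Definability at the Top]\label{lem:top}
Suppose the names suit a frame $(D,Z,Z')$ with top $u$. Then the following are definable in $t_u$, using only the names as colors: the set $D$; the top $u_s$ of each successor; and, for each successor and each name, the set of new variables that receive that name.
\end{lem}

\begin{proof}
Give as advice the names of the free variables not contained in $Z$. Let $C$ be the set of occurrences of free variables with any other name. By (N1), $C \subseteq Z$, and $C$ includes the set in (N2). So $Z \cap T_u$ is $C$-tight in $T_u$. Since $T \sm Z$ is connected, Lemma~\ref{lem:locate} with $K = \{u\}$ defines it.

Outside $Z$, a name determines a free variable. Hence $e \sm Z$ is definable for each wire $e \in \partial Z$, whether it is a wire of $T_u$, a free variable, or the edge above $u$.

Now suppose that $X$ is $C'$-tight, where $Z \subseteq C'$ and $C' \cap T_u$ is definable. Suppose also that $|\partial X|$ is bounded, and that a definable set $K \subseteq T \sm X$ meets every component of $T \sm X$. We claim that $T \sm X$ is definable. A wire not contained in $T_u$ is either contained in $Z$ or a member of $\partial Z$. So Lemma~\ref{lem:restrict} makes $X \cap T_u$ tight in $T_u$ for a definable set, and Lemma~\ref{lem:locate} proves the claim.

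Apply the claim to $X = Z'$ and to $X = Z''$, with $C' = Z$. Here $|\partial X| \le b + 2\kappa$. By (B3) we may take for $K$ the union of the sets $e \sm Z$, over the anchors $e \in \partial Z$ for $(Z,X)$.

The sets $D$ and $D_s$ are unions of tree components of Boolean combinations of $Z$, $Z'$, $Z''$ and $\{u\}$. So they are definable, and so is $u_s$. Apply the claim once more to $X = Z_s$, with $C' = Z \cup (T \sm T_{u_s})$ and $K = \{u_s\}$. The new variables with nonzero names belong to $\partial_u(Z_s \cap T_u)$, so each is definable. The remaining new variables have name $0$.
\end{proof}

\subsection{Tags}

Consider a sequence of frames that starts with the initial frame, each a successor of the one before. Write $D_0 \supseteq D_1 \supseteq \cdots$ for their parts and $u_0,u_1,\ldots$ for their tops. Let $\pi_j$ be the path in the syntax tree from $u_j$ to $u_{j+1}$, including both ends. \emph{Group $j$} consists of the variables in scope at $u_{j+1}$ but not at $u_j$. These variables have names by the previous subsection.

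While descending $\pi_j$ we will store information in the colors of group $j$. To read it back, we must distinguish this group from earlier ones. It will be enough to do so inside a suitable window.

\begin{lem}[Windows]\label{lem:window}
The variables of group $j$ can be given a common \emph{tag} $\theta_j$, drawn from a set of bounded size and depending only on frames $0,\ldots,j+1$, so that the following holds. For each node $v \ne u_j$ of $\pi_j$ there is a set $\Omega \subseteq T_v$, definable in $t_v$ using the tags as colors, such that:
\begin{enumerate}[\em(1)]
\item $\Omega$ contains the part of $\pi_j$ from $v$ onwards, and $|\partial_v\Omega| \le b$;
\item a free variable of $t_v$ that occurs in $\Omega$ has tag $\theta_j$ iff it belongs to group $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $l(j)$ be the largest $l \le j$ with $\pi_j \subseteq D_l$. Say that $j$ \emph{covers} $i$ if $l(j) \le i < j$. In that case $\pi_j$ starts in $D_{i+1}$ and leaves it, so it uses an edge of $\partial D_{i+1}$. The paths are edge-disjoint. Hence each $i$ is covered by at most $b$ indices.

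Tags come in \emph{blocks} of size $3b+2$. We choose for $j$ a block that was not chosen for any index covered by $j$. Keep an infinite list of blocks. At step $j$, take the first permitted block and move it to the front. A block moves backwards only at a step where it is forbidden, and then by one place. If it was last chosen at step $i$, it is forbidden only at steps that cover $i$. So a forbidden block always lies in the first $b$ places, and only the first $b+1$ blocks are ever chosen.

We now choose $\theta_j$ within its block. Put $l = l(j)$. A variable of a group $i < l$ is bound strictly above $u_l$, so if it occurs in $D_l$ it belongs to $\partial D_l$. Remove the tags of these at most $b$ variables from the block. This leaves a set $\Theta_0$ of at least $2b+2$ tags. No variable of a group $i < j$ with a tag in $\Theta_0$ occurs in $D_l$.

Work in $T_{u_j}$. Let $C$ be the set of occurrences of free variables with tags in $\Theta_0$, and put
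\[
G = \hull(C,\; T_{u_j} \sm D_l).
\]
Then $|\partial_{u_j} G| \le b$, and $G$ misses $\pi_j$. By Lemma~\ref{lem:tight}(3), $G$ is tight for the occurrences with tags in some $\Theta \subseteq \Theta_0$ of size at most $2b+1$. Choose $\theta_j \in \Theta_0 \sm \Theta$.

Let $v \ne u_j$ lie on $\pi_j$. A wire of $T_{u_j}$ that meets $T_v$ without being contained in it has a node on $\pi_j$, so it is not contained in $G$. By Lemma~\ref{lem:restrict}, $G \cap T_v$ is tight in $T_v$ for the occurrences of free variables with tags in $\Theta$. Here we use that group $j$ has its tag outside $\Theta$. With $\Theta$ as advice, Lemma~\ref{lem:locate} for $K = \{v\}$ gives a definable $\Omega$ satisfying (1). All occurrences in $T_v$ of earlier variables with tag $\theta_j$ lie in $C \subseteq G$, and $\Omega$ misses $G$. This gives (2).
\end{proof}

\noindent By Lemma~\ref{lem:top} there is a definition $\df_j$ whose marking of $t_{u_j}$ includes the set $\{u_{j+1}\}$ and, for each name, the variables of group $j$ with that name. The \emph{color} of a variable of group $j$ consists of its name, its tag, and its bits in the whole marking determined by $\df_j$. The definitions $\df_j$ come from a fixed finite list and read only names. So the set of colors is finite, and its description is not circular.

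\begin{lem}[Definability in Transit]\label{lem:transit}
With these colors, $D_{j+1}$ is definable in $t_v$ for each node $v \ne u_j$ of $\pi_j$.
\end{lem}

\begin{proof}
Take $\Omega$ from Lemma~\ref{lem:window}. Call a position \emph{inner} if it is a node of $\Omega$ or a variable contained in $\Omega$. We first show that the marking determined by $\df_j$ in $t_{u_j}$, restricted to inner positions, is definable in $t_v$.

A variable that meets $\Omega$ and is not inner is of one of three kinds.
\begin{enumerate}[(i)]
\item It belongs to $\partial_v\Omega$. There are at most $b$ of these. Each is definable, and we give its bits as advice.
\item It is free in $t_v$ and belongs to group $j$. Its bits are part of its color.
\item It is free in $t_{u_j}$. Its name is part of its color.
\end{enumerate}
With $\theta_j$ as advice, tags distinguish kinds (ii) and (iii) inside $\Omega$. So from the inner marks we can recover, in $t_v$, what each node of $\Omega$ displays in the view of $t_{u_j}$. What the nodes outside $\Omega$ display does not depend on the inner marks.

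Proceed by induction along the steps of $\df_j$. If a step has no least solution, its sets are empty and there is nothing to define. Otherwise fix the marks of all non-inner positions to their values in the least solution, and take a tree automaton for the condition of this step. At most $b+1$ edges join $\Omega$ to the rest of $t_{u_j}$. List them in left-to-right order. Let $P$ be the set of tuples of states on these edges that extend to an accepting run on the nodes outside $\Omega$, and give $P$ as advice.

The condition now holds iff there is a run on $\Omega$ whose states on the listed edges form a tuple in $P$. This is a tree condition in $t_v$ on the inner marks. Each of its solutions extends to a solution of the original condition. So the restriction of the original least solution is its least solution. This completes the induction.

The node $u_{j+1}$ lies in $\Omega$, so it is now definable. Each variable of group $j$ bound in $t_v$ has its binder in $\Omega$. It is therefore inner or of kind (i), and the sets specifying the names of these variables are definable too. By Lemmas~\ref{lem:names} and~\ref{lem:top}, $D_{j+1}$ is definable in $t_{u_{j+1}}$ from names alone. Relativizing that definition finishes the proof.
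\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Take the stage required by (1). For every sequence of frames as above and every node $v \ne u_j$ of $\pi_j$, take also the stage $(v,\rho,D_{j+1})$, with $\rho$ the coloring just constructed.

Definability is Lemma~\ref{lem:transit}, and the bound on the boundary is part of being a frame. A free variable of $t_v$ that meets $D_{j+1}$ is free in $t_{u_{j+1}}$, and it is not contained in the set $Z$ of that frame. So these variables have distinct names by (N1). This proves (2).

For (3), if $v$ is not the top of $D$, then $v \notin D$, and we pass $D$ to the next node of the path. If $v$ is the top, we pass the part of each successor to the child of $v$ on the path to that successor. Lemma~\ref{lem:succ} gives the partition and the bound. Colors already assigned do not depend on the choice of successor, so each new coloring extends $\rho$.
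\end{proof}

\subsection{Correctness}

\begin{thm}[Interpretation]\label{thm:interp}
For every recognizable language $L$ and every $k$ there is a sort-definable language $L' \subseteq L$ that contains all members of $L$ of treewidth at most $k$.
\end{thm}

\begin{proof}
Take $b$, the colors, and $\DD$ from Theorem~\ref{thm:decomp}. We may assume that $\DD$ contains a definition $\df_{\mathrm{all}}$ that always defines the set of all nodes.

Let $D$ be a set of nodes of a colored term $(R,\rho)$. Its \emph{piece} is the net formed by these nodes and the wires attached to them. The boundary of the piece consists of the root's up wire if the root is in $D$, the free variables of $R$ that occur in $D$, and the edges and bound variables that meet both $D$ and its complement. Call $D$ \emph{clean} if those free variables have distinct colors. We then number the boundary in the order just given, sorting free variables by color and the remaining wires from left to right. Write $[D]$ for the $\equiv_L$-class of the piece.

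A \emph{split} consists of a definition $\df \in \DD$ and a list of at most $2b+2$ triples $(i_s,\vec c_s,\df_s)$ with $\df_s \in \DD$. At $(R,\rho)$ it determines the set $D$ defined by $\df$, and the sets $D_s$ defined by $\df_s$ in $(R_{i_s},\rho[\vec x_{i_s} \mapsto \vec c_s])$. It is \emph{valid} if:
\begin{enumerate}[(a)]
\item $D$ without the root is the disjoint union of the $D_s$;
\item for each $s$, the variables bound at the root that occur in $D_s$ get distinct colors from $\vec c_s$, and none of these is the color of a free variable of $R$ occurring in $D_s$;
\item each of $D$ and the $D_s$ has at most $b$ boundary wires, counting free variables of equal color as one.
\end{enumerate}
The \emph{pattern} of a valid split records the sizes of these boundaries, and the label of the root if the root is in $D$. It also records which of the numbered boundary wires, and of the wires at the root's ports when the root is in $D$, coincide. Again free variables of $R$ of equal color count as one.

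There are finitely many splits. By relativization, the sets $D$ and $D_s$ and the boundedly many edges and bound variables involved are all marked by one definition in $(R,\rho)$. Validity and the pattern are then given by tree conditions. By Lemma~\ref{lem:eval} they are regular.

If $D$ is clean and the split is valid, then each $D_s$ is clean by (b). Moreover, the piece of $D$ is obtained by gluing the pieces of the $D_s$, and possibly the root, as the pattern prescribes. Replacing one of the glued pieces by an $\equiv_L$-equivalent net does not change the class of the result, since the other pieces can be absorbed into the net $G$ in the definition of $\equiv_L$. So each pattern induces an operation on classes.

Define a set $f(R,\rho)$ of pairs $(\df,\tau)$, where $\df \in \DD$ and $\tau$ is a class of $m$-nets for some $m \le b$. A pair belongs to $f(R,\rho)$ iff there are a valid split with first component $\df$ and classes $\tau_s$ with
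\[
(\df_s,\tau_s) \in f(R_{i_s},\rho[\vec x_{i_s} \mapsto \vec c_s])
\]
such that the pattern sends the $\tau_s$ to $\tau$. Since $L$ is recognizable, $f$ has finite range. It is regular by Lemma~\ref{lem:closure}.

\emph{Soundness.} If $(\df,\tau) \in f(R,\rho)$ and $\df$ defines a clean set $D$, then $\tau = [D]$. This follows by induction on $R$ from the description of gluing above. It needs no assumption on treewidth.

\emph{Completeness.} Let $t$ have treewidth at most $k$. If $(v,\rho,D)$ is a stage and $\df \in \DD$ defines $D$, then $(\df,[D]) \in f(t_v,\rho)$. This follows by induction on $t_v$, because clauses (2) and (3) of Theorem~\ref{thm:decomp} supply a valid split.

Let $L'$ consist of the closed terms $t$ of type $o$ for which $f(t,\emptyset)$ contains a pair $(\df_{\mathrm{all}},\tau)$, where $\tau$ is the class of the whole piece of some member of $L$. It is sort-definable by Proposition~\ref{prop:automata}. The class of the whole piece of $t$ determines whether $t \in L$, as one sees by gluing it to a single wire. Soundness therefore gives $L' \subseteq L$, and completeness gives the remaining claim.
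\end{proof}

\section{From Sorts to Logic}\label{sec:converse}

\noindent For the converse we show that a small cut lets only a bounded amount of sort information through. This holds at any treewidth.

\begin{thm}[Recognizability of Sorts]\label{thm:recog}
Every sort-definable language is recognizable.
\end{thm}

\begin{proof}
Let the automaton $\A$, with colors $\Gamma$ and states $Q$, determine membership in $L$, and fix $m$. The language of all closed terms of type $o$ is recognizable by Fact~\ref{fact:known}(1). So it suffices to assign to $m$-nets summaries from a finite set such that, whenever $H_0 \oplus H_1$ is the net of a closed term, the summaries of $H_0$ and $H_1$ determine its state.

Call the tree components of the nodes of $H_0$, and those of $H_1$, \emph{segments}. There are at most $m+1$ of them. They form a tree, the \emph{skeleton}, whose vertices are labeled by sides and whose edges are labeled by boundary numbers. The skeleton is determined by a bounded amount of information from each side: for each segment, the numbers of the boundary wires at its top and at its exits. Include this information in the summary.

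Fix a skeleton. Describe a coloring by $(\rho_0,\rho_1,\gamma)$, where $\rho_i$ colors the non-boundary wires of $H_i$ and $\gamma \in \Gamma^m$ colors the boundary. For each segment $\sigma$ we define finite sets $E^0_\sigma$, $E^1_\sigma$ and a function
\[
\mathit{ev}_\sigma : E^0_\sigma \times E^1_\sigma \times \Gamma^m \to Q,
\]
all depending only on the skeleton. We also define elements $e^i_\sigma(\rho_i) \in E^i_\sigma$, depending further only on $H_i$ and $\rho_i$. The state at the top of $\sigma$ will be $\mathit{ev}_\sigma(e^0_\sigma(\rho_0), e^1_\sigma(\rho_1), \gamma)$.

Proceed from the leaves of the skeleton. By symmetry suppose $\sigma$ is on side $0$, with children $\sigma_1,\ldots,\sigma_p$. Put
\[
E^1_\sigma = \textstyle\prod_r E^1_{\sigma_r}, \qquad
e^1_\sigma(\rho_1) = \bigl(e^1_{\sigma_r}(\rho_1)\bigr)_r, \qquad
E^0_\sigma = (E^1_\sigma \times \Gamma^m \to Q),
\]
and let $\mathit{ev}_\sigma$ be application. To compute $e^0_\sigma(\rho_0)(\vec z,\gamma)$, run the recursion defining $\A$ on the nodes of $\sigma$, starting from $(\rho_0,\gamma)$. Answer a call to $\sigma_r$ under an updated coloring $(\rho_0',\gamma')$ by $\mathit{ev}_{\sigma_r}(e^0_{\sigma_r}(\rho_0'), z_r, \gamma')$. This is correct because the nodes of $\sigma$ neither read nor bind a non-boundary wire of $H_1$.

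Complete the summary of $H_i$ by recording, for each of the finitely many skeletons compatible with it, the value of $e^i_\sigma$ at the root segment and a constant coloring.
\end{proof}

\begin{thm}[Sorts Capture MSO]\label{thm:main}
Let $\Sigma$ be a finite simply typed signature, and let $L$ be a language of closed terms of bounded treewidth. The following are equivalent.
\begin{enumerate}[\em(1)]
\item $L$ is sort-definable.
\item $L$ is recognizable.
\item $L$ is MSO-definable.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:recog} gives (1)$\Rightarrow$(2). Theorem~\ref{thm:interp}, with $k$ a bound on the treewidth of $L$, gives (2)$\Rightarrow$(1). Fact~\ref{fact:known} gives (2)$\Leftrightarrow$(3).
\end{proof}

\begin{cor}[Properties as Sorts]\label{cor:properties}
For every MSO sentence $\varphi$ and every $k$, the closed terms of type $o$ that have treewidth at most $k$ and satisfy $\varphi$ form a sort-definable language.
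\end{cor}

\begin{proof}
This language is MSO-definable by Fact~\ref{fact:known}(3).
\end{proof}

\noindent A pure closed canonical term of type $A_1 \to \cdots \to A_n \to o$ is the same as a closed term of type $o$ over constants of types $A_1,\ldots,A_n$. This gives it a net and a treewidth.

\begin{cor}[Regular Languages]
At every simple type, a set of pure closed $\lambda$-terms whose canonical forms have bounded treewidth is regular in Salvati's sense if and only if it is MSO-definable.
\end{cor}

\begin{proof}
Regularity means that membership is determined by the value of the term in the full type hierarchy over some finite set. That value is the finite table of the values of the body under all interpretations of the $n$ constants. By Proposition~\ref{prop:automata} and Lemma~\ref{lem:closure}, regularity is therefore sort-definability.
\end{proof}

\noindent The subset interpretation of \cite{LP10} turns a sort into a predicate with explicit evidence. In the other direction, evidence that consists of finite annotations on the constants can be hidden again, provided the treewidth is bounded.

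\begin{cor}[Erasure of Annotations]
Let $\Sigma'$ and $\Sigma$ have the same base types, and let $r$ be a type-preserving map from the constants of $\Sigma'$ to those of $\Sigma$. If $L$ is sort-definable over $\Sigma'$ and has bounded treewidth, then $r(L)$ is sort-definable over $\Sigma$.
\end{cor}

\begin{proof}
Renaming constants preserves treewidth, and an MSO sentence can guess the original labels.
\end{proof}

\noindent Finally, the bound in Theorem~\ref{thm:main} cannot be omitted.

\begin{prop}
The MSO-definable language $L_{\mathrm{tab}}$ of Section~\ref{sec:tables} is not sort-definable.
\end{prop}

\begin{proof}
For a set $X$ of permutations of $x_1,\ldots,x_n$, let $R_X$ be a program with these free variables whose rows are the members of $X$. An automaton depends on the subterm $R_X$ only through a function $\Gamma^n \to Q$. For large $n$ we have $2^{n!} > |Q|^{|\Gamma|^n}$, so two different sets $X$ and $X'$ give the same function. Take a permutation in exactly one of them. Bind $x_1,\ldots,x_n$, write this permutation as the first row, and continue with $R_X$ or with $R_{X'}$. The two programs have the same state, but exactly one belongs to $L_{\mathrm{tab}}$.
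\end{proof}

\section{Conclusion}\label{sec:conclusion}

\noindent Refinement types were added to LF so that regular subsets of syntax could be described directly. For simply typed syntax of bounded treewidth, we have shown that they describe exactly the subsets that graph theory and logic regard as regular. Base sorts, arrows and intersections suffice, and no primitive for comparing variables is needed. Salvati's and Courcelle's extensions of the regular tree languages thus coincide on these terms, although one follows the syntax and the other follows arbitrary cuts.

The result concerns expressive power. The signatures produced by the proof are enormous, and we make no claim that the construction is practical. We have also treated only simply typed signatures, which cover the usual higher-order encodings of syntax but not indexed families of derivations. It would be natural to ask next how MSO interacts with the indices of dependent sorts. At unbounded treewidth, sorts remain recognizable but no longer include MSO, and a logical description of them remains open.

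\end{document}
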